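\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nn}[1]{\|#1\|_{\star}}
\allowdisplaybreaks
\title{Inverse Norm Weighting Is Optimal Among All Procedures\\ for High Dimensional Elliptical Location Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

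\begin{abstract}
The inverse norm weight is known to be the best choice within the class of weighted spatial-sign tests for a high dimensional location parameter. We prove that it is asymptotically optimal among all procedures. The model is elliptical with unknown scatter matrix. Its radial law is arbitrary apart from one inverse moment bound, and need not have a density. The main result is a convolution theorem in total variation. If $n=o(p^2)$, then under a suitable prior on any small neighbourhood of the scatter matrix, the whole sample can be simulated from one Gaussian vector whose precision is that of the inverse norm weighted spatial median. We also prove that this median and the ordinary spatial median are asymptotically Gaussian in total variation given the radii, with no upper limit on $p$. It follows that the inverse norm median is efficient in every norm, and that an inverse norm maxsum test attains the exact minimax power against dense alternatives and the exact minimax threshold for one shifted coordinate. The condition $n=o(p^2)$ is sharp: the convolution theorem and the sparse lower bound fail when $n\ge cp^2$, for any $c>0$.
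\end{abstract}

\section{Introduction}

Testing a location parameter in $\R^p$ from $n$ observations is difficult when $p$ is large and the data have heavy tails. Hotelling's statistic is undefined for $p\ge n$. Its replacements based on the sample mean, such as the sum-type test of \citet{CQ} and the max-type test of \citet{CLX}, lose power when a few observations are very large.

Spatial-sign tests \citep{WPL,FS} avoid this loss by keeping only the direction of each observation. \citet{FLM} brought the length back through a weight function, and found that the weight $1/r$ maximizes the local power of the sum-type test. \citet{YZF} obtained the same weight for a max-type test built on a weighted spatial median, and combined the two tests. Both optimality statements come from the Cauchy--Schwarz inequality and compare weighted signs only with each other. The same is true of the recent account in \citet[Proposition 2.2]{F26}. They leave open whether some other procedure does better.

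Classical theory suggests that one should. In fixed dimension the efficient score for an elliptical location depends on the radial density, and not knowing the scatter matrix costs nothing \citep{B82,HP}. For the uniform law on an ellipsoid, the centre can even be recovered exactly from finitely many points. In high dimension, the comparisons with arbitrary procedures that we know of concern special families. Examples are the Fisher--von Mises--Langevin alternatives of \citet{CPV}, and spherical Gaussians with unequal variances, for which \citet{CDKL} and \citet{CV} nearly match the error of the known-variance estimator.

Distribution theory for spatial medians has been developed one functional at a time. \citet{LX} treated the Euclidean norm, and \citet{CPZ} treated rectangles. \citet{YZF} state a rectangle approximation for weighted medians when $\log p=o(n^{1/5})$, under an assumption of existence and uniqueness. \citet{ZZF} obtained the joint limit of finitely many power sums and the maximum when $\sqrt p\log p\ll n\lesssim p$.

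In this paper we show that, when $n=o(p^2)$, one weight is efficient for all radial laws. Our main result is a high dimensional counterpart of the convolution theorem of \citet{H70}. It holds in total variation and uniformly over the location, so it transfers lower bounds from the Gaussian shift model for every bounded loss. Its mechanism differs from the classical one. The lengths of the observations may contain a great deal of information about the location, but this information can be read only if the scatter matrix is known very precisely. With $n=o(p^2)$ observations, the effect of a shift on all $n$ lengths can be cancelled by a change of scatter that the data barely detect. The scale $p^2$ is that of the ellipsoid fitting problem, from which we borrow an estimate of \citet{BMMP}. We complement the convolution theorem with a Gaussian approximation for weighted spatial medians that is uniform over all Borel sets.

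Section 2 gives the Gaussian approximation and the convolution theorem. Section 3 proves that an inverse norm maxsum test is optimal and that the dimension condition is sharp. Section 4 concludes, and all proofs are in the Appendix.

{\it Notations}: We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|A\|_F$ for the Frobenius norm of a matrix, linear map or tensor. Spaces of matrices carry the Frobenius inner product. The order on symmetric matrices is $\preceq$, and $\TV$ is the total variation distance. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The constants $c,C>0$ may change from line to line. All parameters may depend on $n$.

\section{Weighted spatial median}

Let
\begin{equation}\label{model}
X_i=\theta+R_i\Sigma^{1/2}U_i,\qquad i=1,\dots,n,
\end{equation}
where the $U_i$ are uniform on the unit sphere of $\R^p$, the radii $R_i>0$ are identically distributed, all these variables are independent, and $\Sigma\succ0$. We write $\PP_{\theta,\Sigma}$ for the law of the sample, suppressing the radial law. Put
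\[
\zeta_k=\E R_1^k,\qquad J_n=np\,\zeta_{-2}.
\]

\begin{assumption}\label{a1}
$\zeta_{-2}<\infty$ and $\zeta_{-4}\le C\zeta_{-2}^2$.
\end{assumption}
\begin{assumption}\label{a2}
$n\to\infty$ and $n=o(p^2)$.
\end{assumption}

We call a sequence of matrices \emph{well conditioned} if $\lambda_{\max}/\lambda_{\min}$ is bounded.

\begin{remark}
Assumption \ref{a1} is the inverse moment bound used by \citet{FLM} and \citet{YZF}. It requires no positive moment and no smoothness. The radius may be discrete or constant. Assumption \ref{a2} allows $p$ to grow arbitrarily fast.
\end{remark}

\subsection{Gaussian approximation in total variation}

Fix $m\in[-1,0]$. The spatial median with weight $r^m$ is a root of
\begin{equation}\label{ee}
\sum_{i=1}^n|X_i-t|^{m-1}(X_i-t)=0.
\end{equation}
For $m=0$ this is the ordinary spatial median. For the inverse norm weight $m=-1$, the associated objective $\sum_i\log|X_i-t|$ equals $-\infty$ at every observation, so the root cannot be defined as a global minimizer. We use the location update of \citet{YZF},
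\begin{equation}\label{iter}
t\ \leftarrow\ \frac{\sum_i|X_i-t|^{m-1}X_i}{\sum_i|X_i-t|^{m-1}},
\end{equation}
started at the ordinary spatial median. Let $\hat\theta^{(m)}$ be its limit, or the starting point if there is no limit.

\begin{theorem}\label{clt}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\Sigma$ be well conditioned.

(i) For some $K_n\to\infty$, with probability tending to one, equation \eqref{ee} has exactly one root within distance $K_n(\tr\Sigma/J_n)^{1/2}$ of $\theta$, and \eqref{iter} converges to it geometrically.

(ii) There is a function $s_n$ of $R_1,\dots,R_n$ such that
\[
s_n^2=\frac{\zeta_{2m}}{np\,\zeta_{m-1}^2}\{1+o_P(1)\}
\quad\text{and}\quad
\E\,\TV\Big(\mathrm{Law}\big(\hat\theta^{(m)}\mid R_1,\dots,R_n\big),\ N(\theta,s_n^2\Sigma)\Big)\to0 .
\]
\end{theorem}

For $m=-1$ the covariance is $\{1+o_P(1)\}\Sigma/J_n$.

\subsection{Convolution theorem}

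For $\epsilon\in(0,1)$ let
\[
\cN_\epsilon(\Sigma_0)=\{\Sigma:(1-\epsilon)\Sigma_0\preceq\Sigma\preceq(1+\epsilon)\Sigma_0\}.
\]
Our main result says that the sample contains essentially no more information than an observation from $N(\theta,\Sigma_0/J_n)$. This remains true for a statistician who knows the radial law and knows that $\Sigma\in\cN_\epsilon(\Sigma_0)$.

\begin{theorem}\label{conv}
Let Assumptions \ref{a1} and \ref{a2} hold. Fix $\epsilon\in(0,1)$, and let $\Sigma_0\succ0$ be arbitrary. There are a probability measure $\pi$ on $\cN_\epsilon(\Sigma_0)$ and random vectors $E_1,\dots,E_n$, jointly independent of
\[
G\sim N\big(0,(1-\epsilon)\Sigma_0/J_n\big),
\]
such that
\[
\sup_{\theta\in\R^p}\TV\Big(\int\PP_{\theta,\Sigma}\,\pi(d\Sigma),\ \mathrm{Law}(\theta+G+E_1,\dots,\theta+G+E_n)\Big)\to0 .
\]
\end{theorem}

\begin{remark}
For normal scale mixtures such a decomposition is elementary, because the precision weighted mean is independent of the residuals once the scales are given. A general elliptical law has no Gaussian component. If the radius is constant and $\Sigma$ is fixed, the laws $\PP_{\theta,\Sigma}$ are mutually singular. The Gaussian factor in Theorem \ref{conv} then appears only after averaging over $\Sigma$.
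\end{remark}

Together, the two theorems show that the inverse norm median is efficient in all norms at once.

\begin{corollary}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\Sigma_0$ be well conditioned. Let $G_0\sim N(0,\Sigma_0/J_n)$, and let $C_n\subset\R^p$ be any symmetric convex Borel sets. With infima over $\theta\in\R^p$ and $\Sigma\in\cN_\epsilon(\Sigma_0)$,
\begin{align*}
\inf\PP_{\theta,\Sigma}(\tilde\theta-\theta\in C_n)&\le\PP(\sqrt{1-\epsilon}\,G_0\in C_n)+o(1)\quad\text{for every estimator }\tilde\theta,\\
\inf\PP_{\theta,\Sigma}(\hat\theta^{(-1)}-\theta\in C_n)&\ge\PP(\sqrt{1+2\epsilon}\,G_0\in C_n)-o(1).
\end{align*}
\end{corollary}

\section{Inverse norm maxsum test}

\subsection{Optimality among all tests}

We now test $H_0:\theta=0$ against $H_1:\theta\ne0$. With $Y_i=X_i/|X_i|^2$, define
\[
T_{SUM}=\frac{\sum_{i\ne k}Y_i^\top Y_k}{\{2\sum_{i\ne k}(Y_i^\top Y_k)^2\}^{1/2}},\qquad
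T_{MAX}=\max_{j\le p}\frac{(\sum_iY_{ij})^2}{\sum_iY_{ij}^2}.
\]
These are self-normalized score versions of the statistics of \citet{FLM} and \citet{YZF}, without the diagonal rescaling. Let $\phi^*$ reject when
\[
T_{SUM}>z_\alpha\qquad\text{or}\qquad T_{MAX}>2\log(p\log p).
\]
The maximum is given vanishing size, as in the power enhancement method of \citet{FLY}. With $\mathbf e_j$ the coordinate vectors, consider the alternatives
\[
\Theta_{SUM}(h)=\Big\{\theta:J_n|\theta|^2=h\sqrt{2\tr\Sigma_0^2}\Big\},\qquad
\Theta_{MAX}(r)=\Big\{(2r\Sigma_{0,jj}\log p/J_n)^{1/2}\,\mathbf e_j:j\le p\Big\}.
\]
We say that a sequence of tests $\phi$ has level $\alpha$ if $\limsup_n\sup_{\Sigma\in\cN_\epsilon(\Sigma_0)}\E_{0,\Sigma}\phi\le\alpha$. Its guaranteed power against $\Theta$ is
\[
\beta(\phi,\Theta)=\inf\{\E_{\theta,\Sigma}\phi:\theta\in\Theta,\ \Sigma\in\cN_\epsilon(\Sigma_0)\}.
\]
A competing test may depend on $\Sigma_0$, on the radial law and on the alternative. The test $\phi^*$ uses none of them.

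\begin{theorem}\label{test}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\Sigma_0$ be well conditioned. Fix $\alpha,\epsilon\in(0,1)$ and $h,r>0$. Then $\phi^*$ has level $\alpha$, and the following hold for every $\phi$ of level $\alpha$.

(i) Against dense alternatives,
\[
\limsup\beta(\phi,\Theta_{SUM}(h))\le\Phi\Big(-z_\alpha+\frac h{1-\epsilon}\Big),\qquad
\liminf\beta(\phi^*,\Theta_{SUM}(h))\ge\Phi\Big(-z_\alpha+\frac h{1+\epsilon}\Big).
\]

(ii) If $r<1-\epsilon$ and $\Sigma_0$ is diagonal, then $\limsup\beta(\phi,\Theta_{MAX}(r))\le\alpha$. If $r>1+\epsilon$ and $\log p=o(n)$, then $\beta(\phi^*,\Theta_{MAX}(r))\to1$.
\end{theorem}

Since $\epsilon$ is arbitrary, the local power function found by \citet{FLM} for the inverse norm weight is the local minimax power among all tests. Part (ii) concerns the one-coordinate alternative used by \citet{YZF} to compare weights. It shows that $r=1$ is the exact minimax threshold over well conditioned correlation structures. At a particular nondiagonal $\Sigma_0$, a precision transformation can lower this threshold even for Gaussian data \citep{CLX}.

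\subsection{Sharpness of the dimension condition}

\begin{theorem}\label{sharp}
Suppose that $p\to\infty$ and $n\ge c_0p^2$ for some $c_0>0$. Let $R_i=\sqrt p$ and $\Sigma_0=I$. There are $r<1$ and tests $\phi$, of size at most $2/\log p$ under every centrally symmetric null law, such that $\beta(\phi,\Theta_{MAX}(r))\to1$ for all small $\epsilon$. In particular, the conclusions of Theorems \ref{conv} and \ref{test}(ii) fail for all small $\epsilon$.
\end{theorem}

Thus, as $n,p\to\infty$, the convolution theorem holds for all radial laws satisfying Assumption \ref{a1} if and only if $n=o(p^2)$.

\begin{remark}
Uncertainty about the scatter is also necessary. The test in Theorem \ref{sharp} uses an estimate of $\Sigma$. If the true $\Sigma$ is supplied instead, the same proof applies whenever $\log p=o(n)$.
\end{remark}

\section{Conclusion}

When $n=o(p^2)$ and the scatter is unknown, the radial law of an elliptical sample affects the attainable accuracy only through $\E R^{-2}$, and inverse norm weighting attains that accuracy. Finer features of the radial law can become useful once $n$ is of order $p^2$.

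The lower bounds cover all procedures, including scale invariant ones. Our attainability results assume a well conditioned scatter matrix and do not include the joint estimation of coordinate scales used by \citet{YZF}. We have not treated their non-elliptical independent component model. The exact efficiency of the inverse norm weight when $n/p^2$ has a positive limit also remains open.

\section{Appendix}

We first record what is needed from the radii. Put
\[
W=p\sum_iR_i^{-2},\qquad w_i=\frac{R_i^{-1}}{(\sum_kR_k^{-2})^{1/2}},\qquad \omega_i=\frac{R_i^{m}}{(\sum_kR_k^{2m})^{1/2}}.
\]
Rescale so that $\zeta_{-2}=1$. The Paley--Zygmund inequality gives $\PP(R_1\le2)\ge c$, so $\zeta_{-a}\asymp1$ for $0\le a\le4$. Chebyshev's inequality gives $n^{-1}\sum_iR_i^{-a}=\zeta_{-a}+o_P(1)$ for $0\le a\le2$. Also $\sum_iR_i^{-4}=O_P(n)$. Hence $\sum_iw_i^4=O_P(1/n)$ and $\max_i(w_i^2+\omega_i^2)=O_P(n^{-1/2})$.

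By Assumption \ref{a2} we can choose a deterministic $\kappa\gg n^{-1/2}$ with
\[
\kappa\ge1/p,\qquad\delta:=\kappa(1+n/p)\to0 .
\]
With probability tending to one, for suitable deterministic $o(1)$ bounds,
\begin{equation}\label{radii}
\max_i(w_i^2+\omega_i^2)\le\kappa,\quad \frac W{J_n}=1+o(1),\quad \sum_iw_i\omega_i=\frac{\zeta_{m-1}}{\sqrt{\zeta_{2m}\zeta_{-2}}}+o(1)\ge c,\quad\#\{i:R_i\le2\}\ge cn .
\end{equation}
In proving Theorems \ref{clt} and \ref{conv}, and the properties of $\phi^*$, we condition on the radii and treat them as an arbitrary deterministic sequence satisfying \eqref{radii}.

\subsection{Auxiliary lemmas}

The first lemma is the kernel Gram matrix bound of \citet{BMMP}, in the asymptotic form that we need.

\begin{lemma}\label{gram}
Let $\Theta_{ik}=(U_i^\top U_k)^2$. If $n\to\infty$ and $n=o(p^2)$, then $\|\Theta-\E\Theta\|\to0$ in probability. Here $\E\Theta=(1-1/p)I+\mathbf 1\mathbf 1^\top/p$.
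\end{lemma}

\begin{lemma}\label{contr}
Let $x_1,\dots,x_n$ be vectors in a Euclidean space with $\max_i||x_i|-1|\to0$. Suppose the matrix with these rows has squared operator norm $O(1+n/p)$. Put
\[
r_i(z)=x_i-w_iz,\qquad a_i(z)=|r_i(z)|^{m-1},\qquad M(z)=\frac{\sum_i\omega_ia_i(z)x_i}{\sum_i\omega_iw_ia_i(z)}.
\]
Uniformly on the ball $|z|\le\delta^{1/4}\kappa^{-1/2}$, we have $\max_i||r_i|-1|\to0$, and the matrices with rows $w_ir_i$ or $\omega_ir_i$ have operator norm $o(1)$. The map $M$ sends this ball into itself and has Lipschitz constant $o(1)$.
\end{lemma}

\begin{lemma}\label{dec}
Let $Z$ be an $n\times p$ standard Gaussian matrix with rows $Z_i$. Let $e\in\R^n$ be a unit vector with $\max_ie_i^2=O(\kappa)$. Let $q(x)=(x^\top Ax-\tr A)/p$, where $A$ is symmetric and $\|A\|=O(1)$. Put $g=Z^\top e$, take $g'\sim N(0,I)$ independent of $Z$, and set
\[
Z'=Z+e(g'-g)^\top,\qquad\xi=\sum_ie_iq(Z_i')Z_i'.
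\]
Then $Z'$ is standard Gaussian and independent of $g$, and
\[
\E\xi\xi^\top\preceq CI/p,\qquad\Big|\sum_ie_iq(Z_i)Z_i-\xi\Big|=o_P(1),\qquad\TV(g+\xi,g)\to0 .
\]
\end{lemma}

Let $\cB=\{g\in\R^p:|g|\le3\sqrt p\}$.

\begin{lemma}\label{near}
Let $p\to\infty$, and let $\nu$ have density proportional to $e^{-F-\psi}$ on $\cB$. Suppose that
\[
\sup_{\cB}\big(\|\nabla^2F-I\|+\|\nabla^3F\|_F+|\nabla\psi|\big)\to0,\qquad\nu(|g|\le2\sqrt p)\to1 .
\]
Then $\TV(\nu,Q)\to0$ for a Gaussian law $Q$ whose precision matrix $H$ satisfies $\|H-I\|\to0$.
\end{lemma}

The $C^2$ maps $x:\cB\to\R^p$ form a Banach space under the norm
\[
\nn{x}=\sup_{\cB}\big(p^{-1/2}|x|+\|Dx\|+\|D^2x\|_F\big).
\]

\begin{lemma}\label{multi}
Let $\mathcal T:\R^p\times\R^p\to\R^p$ be bilinear, with $\|\mathcal T\|=\sup_{|x|=|y|=1}|\mathcal T(x,y)|$. Let $P,Q$ be $p\times p$ matrices. For $C^2$ maps $x,y,z$,
\begin{align*}
\nn{\mathcal T(x,y)}&\le C(\sqrt p\,\|\mathcal T\|+\|\mathcal T\|_F)\nn x\nn y,\\
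\nn{(x^\top Py)Qz}&\le Cp\,\|P\|\|Q\|\nn x\nn y\nn z.
\end{align*}
\end{lemma}

\subsection{Proofs of the lemmas}

\subsubsection{Proof of Lemma \ref{contr}}
On the ball, $w_i|z|\le\delta^{1/4}$, so $|r_i|\to1$ uniformly. The two matrices have norm at most $\sqrt\kappa\{C(1+n/p)^{1/2}+|z|\}=O(\delta^{1/4})$. The denominator of $M$ is bounded below by \eqref{radii}. Hence $|M(z)|\le C(1+n/p)^{1/2}=C(\delta/\kappa)^{1/2}$, which is eventually less than the radius. Finally,
\[
DM(z)=\frac{1-m}{\sum_i\omega_iw_ia_i(z)}\sum_i|r_i(z)|^{m-3}\{\omega_ir_i(M(z))\}\{w_ir_i(z)\}^\top
\]
has norm $o(1)$. \qed

\subsubsection{Proof of Lemma \ref{dec}}
The matrix $Z-eg^\top$ is independent of $g$, which proves the first claim. The vectors $q(Z_i')Z_i'$ are independent and centred. Since $\E q(Z_i')^4=O(p^{-2})$, their covariance is at most $CI/p$.

We have $q(Z_i)-q(Z_i')=(Z_i-Z_i')^\top A(Z_i+Z_i')/p$, and the two Gaussian vectors here are independent. So this difference has second moment $O(\kappa/p)$. Write
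\[
\sum_ie_iq(Z_i)Z_i-\xi=\sum_ie_i\{q(Z_i)-q(Z_i')\}Z_i+(g-g')\sum_ie_i^2q(Z_i').
\]
Since $\|Z\|=O_P(\sqrt{n+p})$, the two terms have norms $O_P(\sqrt\delta)$ and $O_P(\sqrt\kappa)$.

For fixed $K$, let $\xi_K=\xi1\{|\xi|\le K\}$, and let $\tilde\xi_K$ be an independent copy. The $\chi^2$ divergence of $g+\xi_K$ from $g$ is $\E\exp(\xi_K^\top\tilde\xi_K)-1$. It tends to zero because the exponent is bounded and has second moment $O(1/p)$. As $\PP(|\xi|>K)\le C/K^2$, the last claim follows. \qed

\subsubsection{Proof of Lemma \ref{near}}
The law $\nu_0\propto e^{-F}1_{\cB}$ is strongly log-concave on a convex set. It therefore has Poincar\'e constant at most 2, and Lipschitz functions have Gaussian concentration under it. Concentration of $\psi$ gives $\TV(\nu,\nu_0)\to0$, so we may assume $\nu=\nu_0$.

Put $H=\E_\nu\nabla^2F$ and $\ell(g)=\E_\nu\nabla F+H(g-\E_\nu g)$. Two applications of the Poincar\'e inequality give
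\[
\E_\nu|\nabla F-\ell|^2\le2\E_\nu\|\nabla^2F-H\|_F^2\le4\E_\nu\|\nabla^3F\|_F^2\to0 .
\]
Let $Q$ be the Gaussian law whose log-density has gradient $-\ell$, and let $f=d\nu/dQ$. Take a $p^{-1/2}$-Lipschitz function $\chi$ with values in $[0,1]$ that equals one for $|g|\le2\sqrt p$ and vanishes outside $\cB$. The Poincar\'e inequality for $Q$ gives
\[
\mathrm{Var}_Q(\chi\sqrt f)\le4/p+\E_\nu|\nabla F-\ell|^2\to0 .
\]
Since $\E_Q\chi^2f\to1$, the Hellinger affinity $\E_Q\sqrt f$ tends to one. \qed

\subsubsection{Proof of Lemma \ref{multi}}
Take $\nn x=\nn y=\nn z=1$ and apply the product rule. The values, the first derivatives, and the terms in which both derivatives fall on one factor are bounded using operator norms and $|x|,|y|,|z|\le\sqrt p$. The remaining terms of the bilinear map have Frobenius norm at most $\|\mathcal T\|_F\|Dx\|\|Dy\|$. Each remaining term of the trilinear map is the tensor product of a matrix and a vector, such as $(Dx^\top PDy)\otimes Qz$ or $(Dx^\top Py)\otimes QDz$. Its Frobenius norm is at most $p\|P\|\|Q\|$. \qed

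\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem \ref{clt}}
By rescaling, we may assume $\tr\Sigma=p$ as well as $\zeta_{-2}=1$. Write $\Gamma=\Sigma^{1/2}$, $U_i=Z_i/|Z_i|$ with $Z$ standard Gaussian, and $x_i=\Gamma U_i$. In the coordinate $z=\sqrt{W/p}\,(t-\theta)$ we have $X_i-t=R_ir_i(z)$, and \eqref{iter} becomes $z\leftarrow M(z)$.

Let $\cG$ be the set of $Z$ such that $\|Z\|\le3\sqrt{n+p}$ and all $|Z_i|$ and $|\Gamma Z_i|$ lie within $p^{1/4}$ of $\sqrt p$. Gaussian concentration gives $\PP(\cG)\to1$. Let $\cG^+$ be the set of matrices within Frobenius distance one of $\cG$. Lemma \ref{contr} applies uniformly on $\cG^+$. We denote the fixed point by $\hat z$.

\medskip\noindent\emph{Step 1: the starting point.}
For $x\ne0$, $\hat x=x/|x|$, a unit vector $d$ and $t>0$,
\[
|x-td|-|x|\ge-t\,d^\top\hat x+\frac{t^2\{1-(d^\top\hat x)^2\}}{2(|x|+t)}.
\]
Sum this over $x=R_ix_i$. We have $|\sum_i\hat x_i|=O_P(\sqrt n)$, and on $\cG$ we have $\sum_i(d^\top\hat x_i)^2\le C(1+n/p)=o(n)$. At least $cn$ radii are at most 2. Thus, for $t\le1$, the sum is at least $-tO_P(\sqrt n)+cnt^2$, uniformly in $d$. By convexity, the spatial median is within $O_P(n^{-1/2})$ of $\theta$, so its coordinate $z$ is $O_P(1)$. The radius in Lemma \ref{contr} is at least $\delta^{-1/4}\to\infty$. This proves (i).

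\medskip\noindent\emph{Step 2: expansion of the root.}
Apply Lemma \ref{contr} also to the coordinate vectors of $\R^n$. Call the fixed point $u\in\R^n$ and the corresponding weights $a_i^0$. Then
\[
a_i^0=(1-2w_iu_i+w_i^2|u|^2)^{(m-1)/2},\qquad u_i=\frac{\omega_ia_i^0}{\sum_k\omega_kw_ka_k^0},\qquad\sum_iw_iu_i=1.
\]
Hence $|u|\sum_iw_i\omega_i\to1$, and $e=u/|u|$ satisfies $e_i=\omega_i\{1+o(1)\}$ uniformly. Put $s_n^2=|u|^2/W$, which has the stated asymptotic value by \eqref{radii}. It remains to show that
\[
S=\sqrt p\,\Gamma^{-1}\hat z/|u|
\]
is asymptotically $N(0,I)$ in total variation.

Let $g=Z^\top e$, $z^0=|u|\Gamma g/\sqrt p$, $\rho_i=\sqrt p/|Z_i|$ and $\tau=\sqrt{\kappa/p}\ge1/p$. On $\cG^+$, the point $z^0$ lies in the ball of Lemma \ref{contr}. Write $O_*(t)$ for a variable whose restriction to $\cG^+$ is $O(t)$ in every $L^k$, uniformly in $i$. Since $Z_i^\top\Sigma g/p=e_i+O_*(p^{-1/2})$ and $g^\top\Sigma g/p=1+O_*(p^{-1/2})$,
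\[
|r_i(z^0)|^2=1-2w_iu_i+w_i^2|u|^2+Z_i^\top(\Sigma-I)Z_i/p+O_*(\tau).
\]
Consequently
\begin{equation}\label{exp}
a_i(z^0)/a_i^0=1+q_1(Z_i)+O_*(\tau),\qquad\rho_i=1+q_2(Z_i)+O_*(\tau),
\end{equation}
where $q_1(x)=(1-m)x^\top(I-\Sigma)x/(2p)$ and $q_2(x)=(p-|x|^2)/(2p)$. Both forms are centred. By independence, their averages over $i$ with deterministic weights of size $O(\kappa)$ are $O_*(\tau)$. In particular, $\sum_iw_iu_ia_i(z^0)/a_i^0=1+O_*(\tau)$. With $q=q_1+q_2$, and using $\|Z\|\tau\le C\sqrt\delta$, we get
\[
\frac{\sqrt p\,\Gamma^{-1}M(z^0)}{|u|}=\frac{\sum_ie_i\rho_i\{a_i(z^0)/a_i^0\}Z_i}{\sum_iw_iu_ia_i(z^0)/a_i^0}=g+\sum_ie_iq(Z_i)Z_i+O_*(\sqrt\delta)
\]
in Euclidean norm. The last sum has bounded second moment. The contraction property gives $|\hat z-M(z^0)|\le o(1)|M(z^0)-z^0|$. Therefore, with $\xi$ from Lemma \ref{dec},
\begin{equation}\label{rep}
\E(|\hat z-z^0|^2;\cG^+)=O(1/p),\qquad S=g+\xi+h,\qquad|h|=o_P(1).
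\end{equation}

\medskip\noindent\emph{Step 3: total variation.}
Fix $Z'$. Then $Z$ is an affine function of the standard Gaussian vector $g$, and $\xi$ is constant. Differentiating $\sum_i\omega_ia_ir_i=0$ at $\hat z$ with respect to $g$ gives
\[
\sum_i\omega_ia_i\Big\{I-(1-m)\frac{r_ir_i^\top}{|r_i|^2}\Big\}(dx_i-w_i\,d\hat z)=0,\qquad dx_i=\frac{e_i\rho_i}{\sqrt p}\Gamma(I-U_iU_i^\top)\,dg .
\]
After the factor $p^{-1/2}$ is removed, each sum of rank one terms here has the form $P^\top\Lambda P'$, with $\Lambda$ bounded and diagonal, $\|P\|=o(1)$ and $\|P'\|_F=O(1)$. This follows from Lemma \ref{contr} at $z=\hat z$ and $z=0$. Each such sum thus has Frobenius norm $o(1)$. Hence, uniformly on $\cG^+$,
\[
\|D_gS-\lambda I\|_F=o(1),\qquad\lambda=\frac{\sum_ie_i^2\rho_ia_i(\hat z)/a_i^0}{\sum_iw_iu_ia_i(\hat z)/a_i^0}=1+o(1).
\]
Since $|a_i(\hat z)-a_i(z^0)|\le C\sqrt\kappa\,|\hat z-z^0|$, equations \eqref{exp} and \eqref{rep} give $\E\{(\lambda-1)^2;\cG^+\}=O(\kappa/p)$. It follows that $\sup_{\cG^+}\|D_gh\|\to0$ and $\E(\|D_gh\|_F^2;\cG^+)\to0$.

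Project $h$ onto a centred ball whose radius tends to zero slowly, and multiply the result by $(1-\mathrm{dist}(Z,\cG))_+$. The resulting map $\tilde h$ equals $h$ with probability tending to one. It is globally $o(1)$-Lipschitz in $g$, and $\E(|\tilde h|^2+\|D_g\tilde h\|_F^2)\to0$. Change variables and integrate by parts. The Kullback--Leibler divergence of $g+\tilde h$ from $g$, averaged over $Z'$, equals
\[
\E\big\{\tfrac12|\tilde h|^2+\tr D_g\tilde h-\log\det(I+D_g\tilde h)\big\}\le\E\big(|\tilde h|^2+\|D_g\tilde h\|_F^2\big)\to0 .
\]
Pinsker's inequality gives $\TV(S,g+\xi)\to0$, and Lemma \ref{dec} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{conv}}
An affine map reduces the claim to $\theta=0$ and $\Sigma_0=I$. We split each observation into a common shift and a residual. We then show that the shift is nearly Gaussian, given the residuals and most of the scatter matrix.

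\medskip\noindent\emph{Step 1: the prior.}
Let $L=(n+p)/\sqrt\delta$, so that
\begin{equation}\label{L}
(n+p)/L\to0,\qquad L/p^2\le L\kappa/p\to0 .
\end{equation}
Write $\Sigma^{-1}=\Omega=I+\Delta$. Let $\pi$ be the law under which the symmetric matrix $\Delta$ has density proportional to
\[
\det(I+\Delta)^{-n/2}\exp\Big(\frac n2\tr\Delta-\frac L4\|\Delta\|_F^2\Big)1\{\|\Delta\|\le\epsilon/2\}.
\]
Then $\Sigma\in\cN_\epsilon(I)$. Draw independent $N_i\sim\chi_p^2$, and put $Z_i=\sqrt{N_i}\,X_i/R_i$. Given $\Omega$, the rows of $Z$ are independent $N(0,\Omega^{-1})$, and $N_i=Z_i^\top\Omega Z_i$. The determinant in the prior cancels the one in the likelihood. So $(Z,\Omega)$ has density proportional to
\begin{equation}\label{joint}
\exp\Big(-\frac12\sum_iN_i-\frac L4\big\|\Omega-(1+n/L)I\big\|_F^2\Big)1\{\|\Delta\|\le\epsilon/2\}.
\end{equation}

Given $Z$, the matrix
\[
\Xi=L\Delta+Z^\top Z-nI
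\]
has the Gaussian density proportional to $\exp\{-\|\Xi\|_F^2/(4L)\}$, conditioned on $\|\Xi-Z^\top Z+nI\|\le\epsilon L/2$. An unconditioned matrix with this density has operator norm $O_P(\sqrt{Lp})$, and $\|Z\|^2=O_P(n+p)$. By \eqref{L}, the conditioning removes vanishing mass. Thus, up to $o(1)$ in total variation, $\Xi$ is Gaussian and independent of $Z$. In particular,
\begin{equation}\label{xi}
\|\Delta\|=o_P(1),\qquad\|\Xi\|_F=O_P(p\sqrt L).
\end{equation}

\medskip\noindent\emph{Step 2: the common shift.}
Define
\[
\tilde W=\sum_i\frac{N_i}{R_i^2},\qquad v_i=\frac{\sqrt{N_i}}{R_i\sqrt{\tilde W}},\qquad g=Z^\top v,\qquad V=Z-vg^\top .
\]
Then $|v|=1$, $V^\top v=0$ and
\begin{equation}\label{split}
X_i=g/\sqrt{\tilde W}+R_iV_i/\sqrt{N_i}.
\end{equation}
Let $g^0=Z^\top w$ and $V^0=Z-w(g^0)^\top$, which depend on $Z$ only. Since $v_i/w_i=(N_i/\sum_kw_k^2N_k)^{1/2}$, standard chi-square bounds give
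\begin{equation}\label{vw}
\frac{\tilde W}{W}=1+o_P(1),\qquad\max_i\Big(\Big|\frac{N_i}p-1\Big|+\Big|\frac{v_i}{w_i}-1\Big|\Big)=o_P(1),\qquad\sum_iw_i^2\Big(\frac{v_i}{w_i}-1\Big)^4=O_P(p^{-2}).
\end{equation}
In particular, $|v-w|=O_P(p^{-1/2})$. Given $(N,\Omega)$, the rows of $Z$ are independent and centred, so $|g-g^0|=O_P(1)$. Therefore $\|V-V^0\|_F=O_P(1)$ and $\PP(|g|\le2\sqrt p)\to1$.

For a matrix $Y$ with rows $Y_i$, let $\cA_Y$ be the linear map $\Omega\mapsto(Y_i^\top\Omega Y_i)_{i\le n}$ on symmetric matrices. Put
\[
A=2\diag(v)V,\qquad b=(v_i^2)_{i\le n},\qquad\eta=\Omega g,\qquad s=g^\top\eta .
\]
The identity $N=\cA_Z\Omega$ reads
\begin{equation}\label{constr}
N=\cA_V\Omega+A\eta+sb.
\end{equation}
The following bounds hold with probability tending to one. Chevet's inequality and Gaussian concentration give $\|\diag(w)Z\|\le C(1+\sqrt{p\kappa})\le C\sqrt{p\kappa}$. Hence
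\[
\|A\|\le C\sqrt{p\kappa},\qquad\|A\|_F\le C\sqrt p,\qquad|b|\le C\sqrt\kappa .
\]
By Lemma \ref{gram}, for all $y\in\R^n$,
\[
\|\cA_Z^*y\|_F=\Big\|\Omega^{-1/2}\sum_iy_iN_iU_iU_i^\top\Omega^{-1/2}\Big\|_F\ge cp|y|.
\]
Also $\|\cA_Z-\cA_V\|\le\|A\||g|+|b||g|^2\le Cp\sqrt\kappa$. So $\cA_V$ is onto, and its Moore--Penrose inverse satisfies $\|\cA_V^+\|\le C/p$. The same holds for $V^0$.

Let $\Omega_\circ$ be the orthogonal projection of $\Omega$ onto $\ker\cA_V$, and let $\cF=\sigma(N,V,\Omega_\circ)$. Define the $\cF$-measurable objects
\[
\Omega_*=\Omega_\circ+\cA_V^+N,\qquad\cK=-\cA_V^+A,\qquad B=-\cA_V^+b.
\]
Here $\cK$ maps $\R^p$ into the symmetric matrices. Equation \eqref{constr} becomes
\begin{equation}\label{om}
\Omega=\Omega_*+\cK(\eta)+sB,
\end{equation}
and the bounds above give
\begin{equation}\label{H1}
\|\cK\|\le C\sqrt{\kappa/p},\qquad\|\cK\|_F\le C/\sqrt p,\qquad\|B\|_F\le C\sqrt\kappa/p,\qquad\|\Omega_*-I\|=o_P(1).
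\end{equation}
The last of these uses $\|\Omega-\Omega_*\|_F\le C\sqrt\kappa$ and \eqref{xi}.

\medskip\noindent\emph{Step 3: the conditional density of $g$.}
Define a $p\times p$ matrix by $T_gx=\cK(x)g+(g^\top x)Bg$. By \eqref{H1}, $\|T_g\|\le C\sqrt\kappa$ for $g\in\cB$. Multiplying \eqref{om} by $g$ shows that, given $\cF$, each $g\in\cB$ determines
\begin{equation}\label{eta}
\eta(g)=(I-T_g)^{-1}\Omega_*g,\qquad\Omega(g)=\Omega_*+\cK(\eta(g))+\{g^\top\eta(g)\}B .
\end{equation}
We have $\|\Omega(g)-\Omega_*\|_F\le C\sqrt\kappa$ throughout $\cB$, so the indicator in \eqref{joint} equals one there.

We now change variables in \eqref{joint}. For fixed $Z$, disintegrate $d\Omega$ along the linear map $\cA_Z$ as $dN\,\lambda_{Z,N}(d\Omega)$. For fixed $N$ the vector $v$ is fixed, and $dZ=dV\,dg$. For fixed $(N,V,g)$, write $\Omega=\Omega_\circ+\cA_V^+y$ and solve $\cA_Z\Omega=N$ for $y$. This turns $\lambda_{Z,N}$ into $|\det(\cA_Z\cA_V^+)|^{-1}d\Omega_\circ$, times a factor depending only on $V$. Since
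\[
\cA_Z\cA_V^+y=y+(A+bg^\top)(\cA_V^+y)g,
\]
Sylvester's determinant identity gives $\det(\cA_Z\cA_V^+)=\det(I-T_g)$. Thus the conditional density of $g$ given $\cF$ is, on $\cB$, proportional to
\begin{equation}\label{dens}
\frac{\exp\{-\Psi(\eta(g),g^\top\eta(g))\}}{\det(I-T_g)},\qquad\Psi(\eta,s)=c_*s+a_*^\top\eta+\frac L4\|\cK(\eta)+sB\|_F^2,
\end{equation}
where
\[
c_*=\tfrac12\langle M_*,B\rangle,\qquad a_*=\tfrac12\cK^*M_*,\qquad M_*=L(\Omega_*-I)-nI.
\]

\medskip\noindent\emph{Step 4: the linear coefficients.}
We claim that
\begin{equation}\label{H2}
c_*=\tfrac12+o_P(1),\qquad|a_*|=o_P(\sqrt p).
\end{equation}
Since $Z^\top Z=V^\top V+gg^\top$,
\[
M_*=-V^\top V+\{L(\Omega_*-\Omega)-gg^\top\}+\Xi .
\]
The first term equals $-\cA_V^*\mathbf 1$. It contributes exactly $\mathbf 1^\top b/2=1/2$ to $c_*$ and $A^\top\mathbf 1/2=V^\top v=0$ to $a_*$. The second term has Frobenius norm at most $C(L\sqrt\kappa+p)=o(p/\sqrt\kappa)$, so it is negligible by \eqref{H1}.

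For the third term, put $y=(\cA_V^+)^*\Xi$. We must show that $b^\top y=o_P(1)$ and $|A^\top y|=o_P(\sqrt p)$. Let $y^0=(\cA_{V^0}^+)^*\Xi$. All rows of $V$ and $V^0$ have norm at most $C\sqrt p$, so
\[
\|\cA_V-\cA_{V^0}\|\le C\sqrt p\,\|V-V^0\|_F=O_P(\sqrt p).
\]
Matrices $P,Q$ of equal rank satisfy $\|P^+-Q^+\|\le2\|P^+\|\|Q^+\|\|P-Q\|$ \citep{W73}. With \eqref{L} and \eqref{xi}, this gives $|y-y^0|=O_P(\sqrt{L/p})=o_P(\kappa^{-1/2})$. By the bounds on $|b|$ and $\|A\|$, we may replace $y$ by $y^0$.

By Step 1 we may treat $y^0$, given $Z$, as a centred Gaussian vector with covariance at most $CLp^{-2}I$. Hence
\[
|b^\top y^0|\le2\sum_iw_i^2|y_i^0|=O_P(\sqrt L/p)=o_P(1).
\]
Next write
\[
\tfrac12A^\top y^0=(V^0)^\top\diag(w)y^0+(V-V^0)^\top\diag(w)y^0+V^\top\diag(v-w)y^0 .
\]
The first two terms have norms $O_P(\sqrt{L/p})$ and $O_P(\sqrt L/p)$. We also have $\sum_iw_i^2(y_i^0)^4=O_P(L^2/p^4)$. The Cauchy--Schwarz inequality and \eqref{vw} then give $|\diag(v-w)y^0|^2=O_P(L/p^3)$. Since $\|V\|\le\|Z\|$, the third term has squared norm $O_P\{(n+p)L/p^3\}$. Both $L$ and $n+p$ are $o(p^2)$, so all three terms are $o_P(\sqrt p)$. This proves \eqref{H2}.

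\medskip\noindent\emph{Step 5: the conditional law is nearly Gaussian.}
The quantities in \eqref{H1} and \eqref{H2} are $\cF$-measurable. We work on an $\cF$-measurable event of probability tending to one, on which these bounds hold with deterministic $o(1)$ terms and $\PP(|g|\le2\sqrt p\mid\cF)=1-o(1)$.

Regard all vectors as functions of $g\in\cB$, and write $x\simeq y$ if $\nn{x-y}\to0$. The tensor of $\cK$, with its indices in any order, defines a bilinear map of norm at most $\|\cK\|$ and Frobenius norm $\|\cK\|_F$. By Lemma \ref{multi} and \eqref{H1}, the linear operators $x\mapsto T_gx$ and $x\mapsto T_g^\top x$ have norm $O(\sqrt\kappa)$ with respect to $\nn{\cdot}$. The Neumann series in \eqref{eta} therefore gives $\eta\simeq g$.

By \eqref{L} and \eqref{H1},
\[
L\|\cK\|^2=o(1),\qquad L|\cK^*B|=o(p^{-1/2}),\qquad L\|B\|_F^2=o(1/p).
\]
Evaluate the partial derivatives of $\Psi$ at $(\eta,g^\top\eta)$. Lemma \ref{multi} and \eqref{H2} give
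\begin{align*}
\Psi_s&=c_*+p^{-1}x^\top\eta,\qquad\text{where } x=\tfrac{pL}2(\cK^*B+\|B\|_F^2\,g)\simeq0,\\
\Psi_\eta&=a_*+\tfrac L2\cK^*\cK(\eta)+\tfrac L2(g^\top\eta)\cK^*B\simeq0 .
\end{align*}
In particular, $\Psi_s\,g\simeq g/2$ and $\Psi_s\,\eta\simeq g/2$.

Differentiating $\eta=\Omega(g)g$ yields $D\eta=(I-T_g)^{-1}\{\Omega(g)+Bg\eta^\top\}$. Set
\[
f=(I-T_g^\top)^{-1}(\Psi_s\,g+\Psi_\eta)\simeq g/2 .
\]
The gradient of $F_0(g)=\Psi(\eta,g^\top\eta)$ is then
\[
\nabla F_0=\Psi_s\,\eta+\Omega_*f+\cK(\eta)f+(g^\top\eta)Bf+(f^\top Bg)\eta .
\]
The first two terms are each $\simeq g/2$, and the last three are $\simeq0$ by Lemma \ref{multi}. Hence $\nabla F_0\simeq g$, so that $\|\nabla^2F_0-I\|+\|\nabla^3F_0\|_F\to0$ uniformly on $\cB$.

It remains to treat the determinant. Write the density \eqref{dens} as $e^{-F-\psi}$, with
\[
F=F_0-\tr T_g,\qquad\psi=\log\det(I-T_g)+\tr T_g .
\]
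The function $\tr T_g$ is a linear function plus $g^\top Bg$, so $F$ satisfies the same derivative bounds as $F_0$. By \eqref{H1}, $\|T_g\|_F\le C$ and $\|\partial_dT_g\|_F\le C/\sqrt p$ for every unit direction $d$. Therefore
\[
|\partial_d\psi|=|\tr\{(I-T_g)^{-1}T_g\,\partial_dT_g\}|\le C/\sqrt p.
\]
Lemma \ref{near} now shows that the law of $g$ given $\cF$ is within $o(1)$ in total variation of a Gaussian law $N(\bar g,H^{-1})$. Here $\bar g$ and $H$ are $\cF$-measurable and $\|H-I\|\to0$.

\medskip\noindent\emph{Step 6: the Gaussian factor.}
With probability tending to one, the matrix $\Lambda=H^{-1}/\tilde W-(1-\epsilon)I/J_n$ is positive definite. On this event, draw $G'\sim N(0,\Lambda)$ given $\cF$ and the radii, and put
\[
E_i=\bar g/\sqrt{\tilde W}+G'+R_iV_i/\sqrt{N_i}.
\]
Put $E_i=0$ on all exceptional events, including the failure of \eqref{radii}. Draw $G$ independently of everything else. By \eqref{split} and Step 5, the laws of $(X_i)_{i\le n}$ and $(G+E_i)_{i\le n}$ differ by $o(1)$ in total variation. \qed

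\subsubsection{Proof of Corollary \ref{cor}}
By Theorem \ref{conv}, any estimator yields a randomized estimator based on $\theta+G$. Its probability of success equals the $\pi$-average of the original one, up to an error that is $o(1)$ uniformly in $\theta$. In the Gaussian shift model, the observation itself is minimax for the loss $1\{\tilde\theta-\theta\notin C_n\}$, by Anderson's inequality and diffuse Gaussian priors. This gives the first bound. The second follows from Theorem \ref{clt} and Anderson's inequality, since $s_n^2\Sigma\preceq(1+2\epsilon)\Sigma_0/J_n$ with probability tending to one. \qed

\subsubsection{Proof of Theorem \ref{test}}
\emph{Bounds for arbitrary tests.}
The test $\phi'(y)=\E\phi(y+E_1,\dots,y+E_n)$ is based on one observation from $N(\theta,\Sigma_0/J)$, where $J=J_n/(1-\epsilon)$. By Theorem \ref{conv}, it has size at most $\alpha+o(1)$ and power at least $\beta(\phi,\Theta)-o(1)$ on $\Theta$. The rest is the usual Gaussian calculation \citep{IS}.

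For (i), put $\varrho^2=h\sqrt{2\tr\Sigma_0^2}/J_n$ and draw $\theta\sim N(0,\varrho^2\Sigma_0^2/\tr\Sigma_0^2)$. Then $|\theta|/\varrho=1+O_P(p^{-1/2})$. Rescaling $\theta$ to have norm $\varrho$ moves $\sqrt J\,\Sigma_0^{-1/2}\theta$ by $O_P(p^{-1/4})$, so it changes the mixture by $o(1)$ in total variation. Under the Gaussian prior, the variance along the $j$th eigenvector of $\Sigma_0$ is multiplied by $1+t_j$, where $t_j=J\varrho^2\lambda_j(\Sigma_0)/\tr\Sigma_0^2$. We have $\max_jt_j\to0$ and $\sigma^2:=\sum_jt_j^2/2=h^2/(1-\epsilon)^2$. The null log-likelihood ratio thus converges to $N(-\sigma^2/2,\sigma^2)$, and the Neyman--Pearson lemma gives the bound.

For (ii), use the uniform prior on $\Theta_{MAX}(r)$, and put $r'=r/(1-\epsilon)<1$. The likelihood ratio is an average of $p$ independent lognormal variables of mean one. By the von Bahr--Esseen inequality, its central absolute moment of order $1+a$ is at most $Cp^{-a+a(1+a)r'}$. This tends to zero for small $a>0$, which gives the bound.

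\medskip\noindent\emph{The test $\phi^*$.}
It suffices to consider arbitrary sequences $\Sigma\in\cN_\epsilon(\Sigma_0)$ and $\theta$. Normalize and define $\Gamma$ and $x_i$ as in the proof of Theorem \ref{clt}, and put $z=\sqrt{W/p}\,\theta$. Under the null and both alternatives, $|z|^2=O(p^{-1/2})$. With $\iota(x)=x/|x|^2$, the vectors $Y_i$ are a common multiple of $w_iy_i$, where $y_i=\iota(x_i+w_iz)$. Put $y_i^0=\iota(x_i)$.

We have $c\le|x_i|\le C$, and $|x_i|^2-1$ is $O(p^{-1/2})$ in every $L^k$. It follows that
\[
\|p\,\mathrm{Cov}(y_i^0)-\Sigma\|\to0,\qquad|y_i-y_i^0|\le Cw_i|z|,\qquad\E|D\iota(x_i)z-z|^2\le C|z|^2/p .
\]
A second order Taylor expansion gives
\begin{equation}\label{score}
\Big|\sum_iw_iy_i-\sum_iw_iy_i^0-z\Big|=O_P\big(p^{-1/2}|z|+\sqrt\kappa\,|z|^2\big)=o_P(p^{-1/2}).
\end{equation}
As in \eqref{exp} with $m=-1$, we have $\sqrt p\,y_i^0=\{1+q(Z_i)+O_*(1/p)\}\Gamma Z_i$. Lemma \ref{dec} with $e=w$ gives $|\sqrt p\sum_iw_iy_i^0-\Gamma(g+\xi)|=o_P(1)$. Moreover,
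\[
\sum_iw_i^2|y_i|^2=\sum_iw_i^2|x_i|^{-2}+o_P(p^{-1/2})=1+o_P(p^{-1/2}).
\]
Since $\xi$ is independent of $g$, these relations yield
\[
p\sum_{i\ne k}w_iw_k\,y_i^\top y_k=g^\top\Sigma g-p+W|\theta|^2+o_P(\sqrt p).
\]

For the denominator, note that for $i\ne k$,
\[
\E\{y_i^\top y_k-(y_i^0)^\top y_k^0\}^2\le C(\kappa|z|^2/p+\kappa^2|z|^4)=o(1/p),\qquad\E\{(y_i^0)^\top y_k^0\}^4=O(p^{-2}).
\]
The sum $\sum_{i\ne k}w_i^2w_k^2\{(y_i^0)^\top y_k^0\}^2$ has mean $\{1+o(1)\}\tr\Sigma^2/p^2$ and variance $O(\kappa/p^2)$. The central limit theorem for $g^\top\Sigma g$ now gives
\[
T_{SUM}-J_n|\theta|^2/\sqrt{2\tr\Sigma^2}\ \overset d\to\ N(0,1).
\]
Since $\tr\Sigma^2\le(1+\epsilon)^2\tr\Sigma_0^2$, this proves the power claim in (i).

Under $H_0$ the $Y_i$ are independent and symmetric. Hoeffding's inequality for random signs gives $\PP\{T_{MAX}>2\log(p\log p)\}\le2/\log p$. Hence $\phi^*$ has level $\alpha$.

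Finally, let $\theta\in\Theta_{MAX}(r)$ be supported at $j$. By \eqref{score}, $\sqrt p\sum_iw_iy_{ij}=\sqrt W\theta_j+O_P(1)$. Chebyshev's inequality gives $p\sum_iw_i^2(y_{ij}^0)^2=\Sigma_{jj}+o_P(1)$, while
\[
p\sum_iw_i^2|y_i-y_i^0|^2\le C\log p\sum_iw_i^4=O_P(\log p/n).
\]
Therefore $T_{MAX}\ge\{2r/(1+\epsilon)-o_P(1)\}\log p$, which proves the power claim in (ii). \qed

\subsubsection{Proof of Theorem \ref{sharp}}
Here $J_n=n$. Let $n_1=\lfloor n/2\rfloor$ and $\hat\Sigma=n_1^{-1}\sum_{i\le n_1}X_iX_i^\top$. For a small constant $\gamma>0$, put
\[
a_i=1\quad(i\le n_1),\qquad a_i=1+\gamma\xi_i,\quad\xi_i=X_i^\top\hat\Sigma^+X_i-p\quad(i>n_1).
\]
Let $\phi$ reject when $T_{MAX}$, computed from $Y_i=a_iX_i$, exceeds $2\log(p\log p)$. The weights are unchanged when any observation changes sign, so Hoeffding's inequality gives the size bound.

Let $\theta\in\Theta_{MAX}(r)$ be supported at $j$, and take $\epsilon\le1/2$. Put $\mu=\Sigma^{-1/2}\theta$, $Z_i=\sqrt p\,U_i$ and $S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Then $|\mu|^2=O(\log p/n)$. The standard bound for the sample covariance of isotropic sub-Gaussian vectors gives $\|S-I\|\le C\sqrt{p/n}$ with probability tending to one. Since $|Z_i|^2=p$, we also have $\tr(S-I)=o_P(1)$. Let $P=S^{-1}-I$, and note that $\tr P=\tr\{S^{-1}(S-I)^2\}-\tr(S-I)$. Thus, with probability tending to one,
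\[
\|P\|=o(1),\qquad\|P\|_F+|\tr P|\le C,
\]
where $C$ depends only on $c_0$.

Condition on the first $n_1$ observations. For $i>n_1$,
\[
\xi_i=Z_i^\top PZ_i+2Z_i^\top S^{-1}\mu+\mu^\top S^{-1}\mu
\]
has bounded moments of every order. For a unit vector $d$,
\[
\E\{Z_i^\top PZ_i\,(d^\top Z_i)^2\}=\frac p{p+2}(\tr P+2d^\top Pd).
\]
Odd moments of $Z_i$ vanish, so
\[
\E(a_iX_{ij})=\theta_j\{1+\gamma\tr P+2\gamma+o(1)\},\qquad
\E(a_iX_{ij})^2=\Sigma_{jj}\{1+2\gamma\tr P+O(\gamma^2)+o(1)\}.
\]
Now apply Chebyshev's inequality to each half of the sample. The fluctuations of $\sum_ia_iX_{ij}$ are $O_P(\sqrt n)$, which is negligible compared with $n\theta_j$. Hence
\[
T_{MAX}\ge\frac{n\theta_j^2}{\Sigma_{jj}}\left\{\frac{(1+\gamma\tr P/2+\gamma)^2}{1+\gamma\tr P+O(\gamma^2)}+o_P(1)\right\}.
\]
The fraction in braces equals $1+2\gamma+O(\gamma^2)$. Choose $\gamma$, depending only on $c_0$, so that it is at least $1+\gamma$, and take $r=(1+\gamma/2)^{-1}$. For all small $\epsilon$ we have $r(1+\gamma)/(1+\epsilon)>1$, so the power tends to one.

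For small $\epsilon$ we also have $r<1-\epsilon$, so the lower bound in Theorem \ref{test}(ii) fails. That bound was derived solely from the conclusion of Theorem \ref{conv}, which must therefore fail as well. \qed

\end{document}
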